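\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Opponent Shaping as Bargaining:\\ Global Convergence to Pareto Stationarity\\ in Two-Player Reactive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opponent shaping is valued because it leads selfish learners to cooperate, but its general guarantees concern local stability rather than cooperation. We prove a welfare theorem for Learning with Opponent-Learning Awareness (LOLA). Two players face a smooth, possibly non-convex game. Each reacts affinely to the other's action, and losses are evaluated where the two reactions agree. With natural gradients, the LOLA shaping term is then a sum of Nash bargaining products. If slopes are learned faster than intercepts and receive a small summable perturbation, we prove that from every initialisation both losses converge and every limiting outcome is Pareto stationary. This holds almost surely for losses bounded below with bounded first and second derivatives, and with high probability for coercive losses. For small learning rates neither player ends appreciably worse off than it began, and play follows the gradual Nash bargaining path. By contrast, Stable Opponent Shaping can converge to inefficient outcomes from open sets of initialisations. We also show that ordinary Euclidean LOLA with contractive policies selects tit-for-tat as the learning rate vanishes.
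\end{abstract}

\section{Introduction}

\paragraph{Problem Setting.}
A LOLA agent differentiates through the next learning step of its opponent \citep{Foe}. Two such agents learn tit-for-tat in the Iterated Prisoner's Dilemma (IPD), although neither places any weight on the other's loss. Is this peculiar to the IPD, or does mutual shaping push learners towards efficiency in general?

\citet{SOS} gave a reason for doubt. In their tandem game, LOLA moves away from the fixed points and harms both players. Their remedy, Stable Opponent Shaping (SOS), switches shaping off near fixed points. However, tandem players cannot react to each other's actions, while IPD players can. Once reactions are allowed, most outcomes are supported by some fixed point, as the folk theorem suggests. Preserving fixed points then says little about the quality of the outcome. We ask which outcomes shaping selects.

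\paragraph{Related Work.}
\citet{SOS} prove local convergence and saddle avoidance for SOS. \citet{Let} shows that global convergence to desirable fixed points is impossible in general, even with two players and coercive analytic losses. \citet{COLA} show that making the agents' models of each other consistent need not restore fixed points. More recently, \citet{Shc} study how an opponent-aware correction enlarges the basin of a given equilibrium, annealing it to retain local convergence. None of these results says that the outcome is efficient.

Cooperation among gradient learners has been studied in particular dilemmas by \citet{Meu} and \citet{Wol}. \citet{AA} express shaping as a product of the players' advantages, a precursor of our product formula. \citet{POLA} argue that LOLA should be insensitive to parametrisation, which motivates our use of natural gradients. Reaction slopes are a classical incentive device \citep{Gut,KM}. \citet{Cha} let one machine adapt its slope against a human in quadratic games, steering play to the machine's own optimum.

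The bisector of two gradients is a known bargaining direction. It is computed by a mediator in \citet{Eht}, derived from the solution of \citet{Nash} for multi-task learning in \citet{Nav}, and discussed further by \citet{Gup}. Those procedures are designed to serve both parties. Here the bisector emerges from two selfish updates.

\paragraph{Contribution.}
We consider smooth two-player games played with affine reactive policies, and LOLA with natural gradients. We first show that maximising the shaping term is a Nash bargaining problem, and that both players face the same one (Proposition~\ref{p:nash}).

Our main result is global (Theorem~\ref{t:global}). Under a boundedness assumption, with two timescales and small perturbations, both losses converge and all limiting outcomes are Pareto stationary. No convexity, monotonicity or potential structure is needed, and the initialisation is arbitrary. To our knowledge this is the first such guarantee for a form of LOLA. We then identify the path of play and, in strictly convex games, the point selected on the Pareto frontier (Theorem~\ref{t:path}).

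Three further results locate the source of this behaviour. With constant rates and no noise, any limit is Pareto stationary up to an error quadratic in the learning rate (Theorem~\ref{t:limit}). SOS has no such property (Proposition~\ref{p:sos}). Finally, selection of reciprocity persists with Euclidean gradients (Theorem~\ref{t:tft}).

\section{Background}

\subsection{Stage games and Pareto stationarity}

A \emph{stage game} has actions $x\in\R^{d_1}$, $y\in\R^{d_2}$ and $C^2$ losses $\ell^1,\ell^2$ of the outcome $z=(x,y)\in\R^d$. We write $g_i=\nabla\ell^i$ for the gradient with respect to \emph{all} of $z$, and $\hat v=v/|v|$. If $v=0$ then $\hat v$ denotes any unit vector. Matrix norms are operator norms unless marked otherwise.

\begin{Definition}
An outcome is \emph{Pareto stationary} if some convex combination of $g_1$ and $g_2$ vanishes there. Equivalently, it is a zero of
\[ N(z)=\tfrac12\big(|g_1||g_2|+\ip{g_1}{g_2}\big)\ \ge 0 . \]
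\end{Definition}

At any other outcome, some direction lowers both losses to first order. Pareto stationarity is necessary for Pareto optimality, and sufficient when the losses are strictly convex.

\subsection{Reactive games}

Suppose the stage game is repeated and each player responds to the opponent's last action:
\begin{equation}\label{e:react}
x=q_1+K_1y,\qquad y=q_2+K_2x .
\end{equation}
These are the linear reactive strategies familiar from the continuous IPD \citep{WN}. A solution of \eqref{e:react} is a rest point, so play started there incurs the loss $\ell^i(z)$ in every round. We identify a policy with its graph and allow infinite slopes.

\begin{Definition}
In the \emph{reactive game}, player 1 chooses an affine subspace $A_1\subset\R^d$ of dimension $d_2$, and player 2 an affine subspace $A_2$ of dimension $d_1$. Their direction spaces $T_1,T_2$ are called \emph{slopes}. When $T_1\oplus T_2=\R^d$, the policies meet in a single outcome $z$ and the losses are $L^i=\ell^i(z)$.
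\end{Definition}

We record the \emph{state} as $(z,T_1,T_2)$, with $A_i=z+T_i$. This remains meaningful when the slopes are not complementary. Let $P_i$ be the orthogonal projection onto $T_i$. Policies with $K_i=0$ are called \emph{unconditional}.

A player can only move the outcome along the opponent's policy. The \emph{fixed points} of the reactive game are therefore the zeros of
\[ \xi=(P_2g_1,\;P_1g_2). \]
They are abundant. Wherever $g_1,g_2$ are linearly independent, there are complementary slopes $T_1\subset g_2^\perp$ and $T_2\subset g_1^\perp$, so every such outcome is supported by a fixed point.

\begin{Example}[Continuous dilemma]\label{x:pd}
Let $\ell^1=x^2/2-y$ and $\ell^2=y^2/2-x$, so that effort is costly and benefits only the opponent. The stage equilibrium is $(0,0)$, with zero losses. The Pareto stationary outcomes satisfy $xy=1$ and $x>0$. Among them is $(1,1)$, with losses $-1/2$. It is supported by the tit-for-tat policies $x=y$ and $y=x$.
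\end{Example}

\subsection{LOLA and SOS}

With parameters $\theta^1,\theta^2$, the first LOLA agent descends
\[ F^1=L^1+\ip{\nabla_{\theta^2}L^1}{\Delta\theta^2}, \]
where $\Delta\theta^2$ is the opponent's naive learning step at rate $\al$. The second agent is symmetric. LookAhead \citep{Zha,SOS} holds $\Delta\theta^2$ constant when differentiating $F^1$. SOS mixes the LOLA and LookAhead gradients with weights $p$ and $1-p$, where $0\le p\le|\xi|^2$ near fixed points.

\section{Method}

\subsection{The shaping term is a Nash product}

We measure a learning step by how far it moves the outcome. This is a natural gradient in the sense of \citet{Ama}. Let $J=\partial z/\partial\theta^2$, whose range is $T_1$. The opponent's naive step is $\Delta\theta^2=-\al(J^\top J)^+J^\top g_2$. To first order it moves the outcome by $J\Delta\theta^2=-\al P_1g_2$, whatever the parametrisation. The LOLA objectives become
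\begin{equation}\label{e:obj}
F^i=\ell^i(z)-\al S(z,P_i),\qquad S(z,P)=\ip{g_1}{Pg_2}=\tr(PB),
\end{equation}
where $B=B(z)=\frac12(g_1g_2^\top+g_2g_1^\top)$. The same function $S$ appears in both objectives.

\begin{Proposition}[Appendix~\ref{a:geo}]\label{p:nash}
Let $P$ project onto the span of orthonormal vectors $v_1,\dots,v_r$, where $1\le r<d$. Then
\[ S(z,P)=\sum_{a=1}^r\ip{g_1}{v_a}\ip{g_2}{v_a}, \]
and its maximum over such $P$ is $N(z)$. If $g_1,g_2\neq0$, the maximum is attained exactly when
\[ P\hat g_1=P\hat g_2=\tfrac12(\hat g_1+\hat g_2). \]
\end{Proposition}

Each summand is the product of the two players' first-order gains from a move along $v_a$. This is the quantity maximised in Nash bargaining. The reason it appears is simple: the opponent moves in proportion to its own gain, and the shaper profits in proportion to that movement.

\subsection{LOLA in reactive games}

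Given the opponent's policy, a player's own policy is determined by the outcome and its slope. It can be \emph{tilted} about the outcome or \emph{shifted} along the opponent's slope. LOLA descends \eqref{e:obj} in each of these coordinates.

For the tilt, the gradient flow of $F^i$ can be integrated exactly. Running it for time $\beta/\al$ sends $T_i$ to $e^{\beta B}T_i$ (Lemma~\ref{l:flow}). For the shift we take a gradient step at rate $\al$. Simultaneous shifts add, since each lies in the slope of the other policy.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: one step of natural-gradient LOLA}, with rates $\al,\beta>0$.
\begin{enumerate}
\item Tilt: $T_i\leftarrow e^{\beta B(z)}T_i$ for $i=1,2$.
\item With the new slopes, compute $\nabla S_i=\nabla^2\ell^1P_ig_2+\nabla^2\ell^2P_ig_1$.
\item Shift: $z\leftarrow z-\al P_2(g_1-\al\nabla S_1)-\al P_1(g_2-\al\nabla S_2)$.
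\end{enumerate}}}
\medskip

Here $\nabla S_i=\nabla_zS(z,P_i)$, so no term of the LOLA gradient has been dropped. We write $z_k$ for the outcome before step $k$, and $P_{i,k}$ for the projections used in its shift.

A slope may linger near a bad critical point of $S$. For global results we therefore add occasional noise, as \citet{Jin} do for a single loss.

\begin{Definition}
Fix $\beta>0$ and an integer $m\ge2$. The \emph{annealed schedule} consists of epochs $n=m,m+1,\dots$. At the start of epoch $n$, each player takes an orthonormal basis matrix $Q$ of its slope and replaces the slope by the column span of $Q+n^{-2}W$. Here $W$ has fresh independent standard Gaussian entries. The players then take $n^6$ steps with $\al=n^{-7}$.
\end{Definition}

The rate $\al_k$ at step $k$ is asymptotic to $1/(7k)$, and the noise amplitudes sum to $O(1/m)$. The slopes are almost surely complementary at every step, since both are tilted by the same invertible matrix.

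\section{Theoretical Results}

\subsection{Global convergence}

We use either of the following assumptions.
\begin{itemize}
\item[(B)] Both losses are bounded below, and their gradients and Hessians are bounded on $\R^d$.
\item[(C)] The set $\Omega=\{z:\ell^i(z)\le\ell^i(z_0)+1\text{ for }i=1,2\}$ is compact.
\end{itemize}
Assumption (C) holds for every $z_0$ if $\max(\ell^1,\ell^2)$ is coercive. Below, $C$ may depend on the stage game and on $\beta$, and under (C) on $z_0$. It does not depend on $m$ or the initial slopes.

\begin{Theorem}\label{t:global}
Run Algorithm 1 with the annealed schedule from any state. Under (B), the following hold almost surely.
\begin{enumerate}
\item[(i)] Both losses $\ell^i(z_k)$ converge and $N(z_k)\to0$. In particular, every accumulation point of $z_k$ is Pareto stationary.
\item[(ii)] Every accumulation point of the state at which $g_1,g_2\ne0$ satisfies $P_ig_j=0$ for all $i,j$. In particular, it is a fixed point.
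\end{enumerate}
Moreover, with probability at least $1-C/m$,
\begin{enumerate}
\item[(iii)] $\ell^i(z_{k'})\le\ell^i(z_k)+C(\log m)/m$ for both players and all $k\le k'$.
\end{enumerate}
Under (C), with probability at least $1-C/m$, the outcomes stay in $\Omega$ and (i)--(iii) all hold.
\end{Theorem}

By (ii), the terms $\nabla S_i$ vanish at these limits. They are the terms that displace LOLA from fixed points in the tandem game. The theorem does not conflict with \citet{Let}, because the limiting outcomes need not be fixed points of the stage game.

The difficulty in the proof is that slopes must track a moving optimum with no lower bound on the spectral gap. The eigenvalues of $B$ can collide when the gradients align, oppose or vanish, and the second of these cases is the target of learning. In Appendix~\ref{a:global} we avoid tracking eigenvectors by using that $S$ is the growth rate of a volume. The argument for one player uses nothing about the other's slope, which gives a further guarantee.

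\begin{Corollary}[One shaper suffices]\label{c:one}
Assume (B), and let player 1 follow the annealed algorithm. Let player 2 take naive or LOLA shifts at the same rates, choosing its slopes by any rule that does not foresee player 1's noise. Then almost surely $\ell^1(z_k)$ converges and $N(z_k)\to0$. With probability at least $1-C/m$, (iii) holds for player 1.
\end{Corollary}

\subsection{The bargaining path}

Suppose $g_1,g_2\ne0$ at $z_0$. The \emph{gradual Nash bargaining path} is the maximal solution $\zeta:[0,\tau^*)\to\{g_1\neq0,\,g_2\ne0\}$ of
\begin{equation}\label{e:path}
\dot\zeta=-\tfrac12\big(|g_1|+|g_2|\big)(\hat g_1+\hat g_2),\qquad\zeta(0)=z_0 .
\end{equation}
Its direction is the Nash bargaining solution for the linearised losses on a small ball. Its endpoint may differ from the Nash solution of a single bargain over all outcomes. Let $\tau_k=\sum_{l<k}\al_l$.

\begin{Theorem}[Appendix~\ref{a:path}]\label{t:path}
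Assume (B) or (C), and $g_1,g_2\neq0$ at $z_0$. Under the annealed schedule, the following hold on events of probability at least $1-C/m$. Limits in $m$ are uniform on these events.
\begin{enumerate}
\item[(i)] For each $\tau<\tau^*$, we have $\max_{\tau_k\le\tau}|z_k-\zeta(\tau_k)|\to0$ as $m\to\infty$.
\item[(ii)] Suppose (C) holds, the losses are convex, and each convex combination of them has at most one minimiser. Then $\zeta$ and $z_k$ converge to Pareto optimal outcomes $z^*$ and $z_\infty$, and $z_\infty\to z^*$ as $m\to\infty$.
\item[(iii)] If in addition $g_1,g_2\ne0$ at $z_\infty$, then every limiting pair of policies is an equilibrium: $z_\infty$ minimises each player's loss over the opponent's policy.
\end{enumerate}
\end{Theorem}

The selected point $z^*$ depends neither on $\beta$ nor on the initial slopes. Rescaling either loss only changes the speed of \eqref{e:path}, so it does not affect $z^*$ either.

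\subsection{Constant learning rates}

Noise and separated timescales are used to prove convergence. They are not needed to exclude inefficient limits.

\begin{Theorem}[Appendix~\ref{a:const}]\label{t:limit}
Run Algorithm 1 with constant $\al,\beta>0$ and no noise, from any state with complementary slopes. Suppose $z_k\to\bar z$ and $\al M\le1/4$, where $M=\max_i\|\nabla^2\ell^i(\bar z)\|$. Then either $\bar z$ is Pareto stationary, or
\[ \min(|g_1|,|g_2|)\le4\al^2M^2\big(|g_1|+|g_2|\big)\quad\text{at }\bar z. \]
\end{Theorem}

In the second case one player is nearly stationary with respect to both actions, so $\bar z$ is Pareto stationary up to that error. To compare, let SOS take simultaneous gradient steps in the same coordinates, with rate $\al$ for shifts and $\beta/\al$ for tilts.

\begin{Proposition}[Appendix~\ref{a:const}]\label{p:sos}
Let $\bar z$ be a zero of $(\nabla_x\ell^1,\nabla_y\ell^2)$ whose Jacobian $H$ satisfies $H+H^\top\succ0$. For all small $\al>0$ and all $\beta,\delta>0$, the unconditional state at $\bar z$ has a neighbourhood from which SOS converges to an outcome within $\delta$ of $\bar z$.
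\end{Proposition}

This holds however inefficient $\bar z$ may be. In reactive games, the failure of LOLA to preserve fixed points is what lets it leave the bad ones.

\subsection{Euclidean gradients}

We finally return to the original LOLA update. Let $\theta^i=(q_i,K_i)$ as in \eqref{e:react}, constrained by $\|K_i\|\le\rho$ with $0<\rho<1$. Repeated play now reaches the rest point from any initial actions. \emph{Projected LOLA} is simultaneous projected gradient descent on $F^1=L^1-\al\ip{\nabla_{\theta^2}L^1}{\nabla_{\theta^2}L^2}$ and its counterpart $F^2$. Write $e_1=\nabla_y\ell^1$ and $e_2=\nabla_x\ell^2$ for the externalities.

\begin{Theorem}[Appendix~\ref{a:tft}]\label{t:tft}
Let $\bar\theta$ be a limit of fixed points of projected LOLA along a sequence $\al\downarrow0$. If $g_1,g_2\ne0$ at its outcome, then $e_1,e_2\neq0$ and
\[ K_1\hat e_1=\rho\,\hat e_2,\qquad K_2\hat e_2=\rho\,\hat e_1,\qquad|\hat g_1+\hat g_2|^2=\frac{2(1-\rho)^2}{1+\rho^2}. \]
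\end{Theorem}

The first two identities describe tit-for-tat in any dimension. The move that harms a player most is answered, as strongly as the constraint allows, by the move that harms the opponent most. Favours are returned in the same way. The last identity shows that the angular defect from Pareto stationarity does not depend on the game, and vanishes as $\rho\to1$.

\section{Examples and Discussion}

\paragraph{Continuous dilemma:}
Example~\ref{x:pd} has $H=I$, so SOS started near unconditional defection stays near it. The example also satisfies the hypotheses of Theorem~\ref{t:path}(ii), and the bargaining path from the origin runs along the diagonal to $(1,1)$. With high probability for large $m$, annealed LOLA therefore converges to an efficient outcome near $(1,1)$. By Theorem~\ref{t:global}(ii), both policies converge to a line close to $x=y$.

\paragraph{Tandem:}
The losses of \citet{SOS} are $\ell^1=(x+y)^2-2x$ and $\ell^2=(x+y)^2-2y$. The stage game has fixed points on $x+y=1$, with total loss $0$, and LOLA does worse there. Now play it reactively. Assumption (C) holds, since the sum of the losses bounds $|x+y|$ and each loss then bounds one action from below. The Pareto stationary set is $x+y=1/2$. With high probability, annealed LOLA thus drives the total loss to its global minimum $-1/2$.

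\paragraph{Three players:}
Theorem~\ref{t:limit} does not extend to three players. Let $\ell^i=x_i^2/2-x_{i+1}$, with indices modulo 3. Suppose players 2 and 3 play $0$ unconditionally and player 1 uses $x_1=q+\kappa_2x_2+\kappa_3x_3$. The opponents can move along $(\kappa_2,1,0)$ and $(\kappa_3,0,1)$ respectively, which gives
\[ F^1=q^2/2+\al q\kappa_3^2/(1+\kappa_3^2). \]
By symmetry, unconditional play of the origin is a fixed point of LOLA for every $\al$. Yet all three players gain by moving along $(1,1,1)$.

\paragraph{Scope:}
Our results assume unconstrained continuous actions and exact derivatives of both losses. Algorithm 1 does not bound the slopes, so its rest point need not attract play started elsewhere. Theorem~\ref{t:tft} covers attracting rest points, but describes fixed points without proving convergence to them. We do not know whether Algorithm 1 converges globally with constant rates.

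\section{Conclusion}

In two-player reactive games with natural gradients, shaping an opponent amounts to maximising a Nash product. Under the annealed schedule and a boundedness assumption, this gives global convergence to Pareto stationarity, approximate protection of each shaper's loss, and an explicit bargaining path. It also qualifies the case for preserving fixed points. Where reactions make fixed points plentiful, a learner must be willing to leave most of them in order to cooperate.

\appendix

\section{Geometry of the Shaping Term}\label{a:geo}

Throughout the appendices we write
\[ u=|g_1|,\qquad w=|g_2|,\qquad b=\hat g_1+\hat g_2,\qquad c=\hat g_1-\hat g_2 . \]
Then $b\perp c$, $|b|^2+|c|^2=4$, and
\begin{equation}\label{e:B}
B=\tfrac{uw}{4}(bb^\top-cc^\top),\qquad N=\tfrac{uw}4|b|^2 .
\end{equation}
Define the \emph{gap} $\gamma(z,P)=N(z)-S(z,P)$.

\begin{proof}[Proof of Proposition~\ref{p:nash}]
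The sum formula follows from $P=\sum_av_av_a^\top$. By \eqref{e:B} and the orthogonality of $b-Pb$ and $Pc$,
\begin{equation}\label{e:gap}
\gamma(z,P)=\tfrac{uw}4\big(|b-Pb|^2+|Pc|^2\big)=uw\,|P\hat g_j-b/2|^2\qquad(j=1,2).
\end{equation}
Since $1\le r<d$, some $r$-dimensional subspace contains $b$ and is orthogonal to $c$. Its gap is zero. The remaining claims follow from \eqref{e:gap}.
\end{proof}

The tilt is the principal subspace flow associated with \citet{Oja} and \citet{Bro}. We record the facts we need, writing $\vol(X)=\det(X^\top X)^{1/2}$.

\begin{Lemma}\label{l:flow}
Let $B$ be symmetric and let $X$ have full column rank. Let $P(s)$ project onto the span of $X(s)=e^{sB}X$. Then $P(s)$ is the gradient ascent flow of $\tr(PB)$ on projections with the Frobenius metric, and
\[ \frac{d}{ds}\log\vol X(s)=\tr(PB),\qquad\frac d{ds}\tr(PB)=2\|(I-P)BP\|_F^2 . \]
In particular, a tilt strictly increases $\tr(PB)$ unless $P$ commutes with $B$.
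\end{Lemma}

\begin{proof}
Differentiating $P=X(X^\top X)^{-1}X^\top$ gives $\dot P=(I-P)BP+PB(I-P)$. This is the orthogonal projection of $B$ onto the tangent space at $P$, which consists of symmetric matrices that are block off-diagonal with respect to $P$. Pairing it with $B$ gives the second formula. By Jacobi's formula, the derivative of $\log\vol X$ is $\tr((X^\top X)^{-1}X^\top BX)=\tr(PB)$.
\end{proof}

\section{Global Convergence Proofs}\label{a:global}

Assume (B) until the last paragraph of this section. The constant $C$ may change from line to line. The functions $B$, $N$ and $\gamma(\cdot,P)$ are bounded and Lipschitz, uniformly in $P$, and $|z_{k+1}-z_k|\le C\al_k$.

Fix a player $i$ with opponent $j$. Put $r=\dim T_i$ and $\gamma_k=\gamma(z_k,P_{i,k})$. Taylor's theorem gives
\begin{equation}\label{e:desc}
\ell^i(z_{k+1})\le\ell^i(z_k)-\al_k\big(N(z_k)+|P_{j,k}g_i|^2\big)+\al_k\gamma_k+C\al_k^2 .
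\end{equation}
Tilts do not increase the gap, so within an epoch
\begin{equation}\label{e:drift}
\gamma_{k+1}\le\gamma(z_{k+1},P_{i,k})\le\gamma_k+C\al_k .
\end{equation}
Our aim is to show that $\sum\al_k\gamma_k<\infty$. The first lemma says that noise creates some overlap with an optimal slope.

\begin{Lemma}\label{l:noise}
Fix $z$, a $d\times r$ matrix $Q$ with orthonormal columns, and $n\ge2$. There is a $d\times r$ matrix $U$ with orthonormal columns, whose span contains $b$ and is orthogonal to $c$, with the following property. With probability at least $1-(d^2+1)n^{-2}$, the matrix $Y=Q+n^{-2}W$ satisfies
\begin{equation}\label{e:good}
\|W\|\le n\qquad\text{and}\qquad|\det(U^\top Y)|\ge3^{-d}n^{-4}\vol(Y).
\end{equation}
\end{Lemma}

\begin{proof}
The span of $Q$ contains an $(r-1)$-dimensional subspace $V\subset c^\perp$. Extend $V+\R b$ to an $r$-dimensional subspace of $c^\perp$, which will be the span of $U$. Multiplying $Q$ and $W$ on the right by an orthogonal matrix changes neither \eqref{e:good} nor the law of $W$. We may thus assume that $Q$ and $U$ have the same first $r-1$ columns, spanning $V$.

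By Markov's inequality, $\|W\|>n$ has probability at most $d^2/n^2$. Outside this event $\|Y-Q\|\le1/2$. Then $\vol(Y)\le(3/2)^r$, and the first $r-1$ columns of $U^\top Y$ have volume at least $2^{-(r-1)}$.

Condition on the first $r-1$ columns of $W$, and take a unit vector $\nu\in\R^r$ orthogonal to the first $r-1$ columns of $U^\top Y$. The component of the last column along $\nu$ is Gaussian with standard deviation $n^{-2}$. Its modulus is below $n^{-4}$ with probability at most $n^{-2}$. Finally, $|\det(U^\top Y)|$ is this modulus times the volume of the first $r-1$ columns. A union bound completes the proof.
\end{proof}

Call epoch $n$ \emph{good} for player $i$ if its perturbation satisfies \eqref{e:good}, with $z$ the outcome at the start of the epoch.

\begin{Lemma}\label{l:track}
There is $n_0$, depending only on the stage game and $\beta$, such that in every good epoch $n\ge n_0$ we have $\gamma_k\le C(\log n)/n$ from its $n$th step to its last. Consequently,
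\[ \sum_{k\text{ in epoch }n}(\al_k\gamma_k+\al_k^2)\le C\,\frac{\log n}{n^2}. \]
\end{Lemma}

\begin{proof}
Within this proof, number the steps of the epoch by $t=0,1,\dots$. We work in the exterior power $\Lambda^r\R^d$ with its usual inner product. Let $\omega_0$ and $e$ be the normalised wedge products of the columns of $Y$ and $U$. After choosing signs, \eqref{e:good} gives $\ip{\omega_0}{e}\ge3^{-d}n^{-4}$.

Put $\Phi_t=\Lambda^re^{\beta B(z_t)}$ and $\omega_{t+1}=\Phi_t\omega_t$. The operator $\Phi_0$ is symmetric and positive definite. The $r$ largest eigenvalues of $B(z_0)$ sum to $N(z_0)$. The span of $U$ is invariant under $B(z_0)$, and the restriction has this same trace. Hence
\[ \|\Phi_0\|=\lambda:=e^{\beta N(z_0)}\ge1,\qquad\Phi_0e=\lambda e . \]
For $t<n$ we have $|z_t-z_0|\le Cn^{-6}$, and so $\|\Phi_t-\Phi_0\|\le Cn^{-6}$. This holds for every realisation of the noise. Expanding the product,
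\[ \|\Phi_{n-1}\cdots\Phi_0-\Phi_0^n\|\le(\lambda+Cn^{-6})^n-\lambda^n\le Cn^{-5}\lambda^n . \]
For all sufficiently large $n$ it follows that
\begin{equation}\label{e:grow}
|\omega_n|\ge\ip{\omega_n}{e}\ge(3^{-d}n^{-4}-Cn^{-5})\lambda^n\ge n^{-5}\lambda^n .
\end{equation}

By Lemma~\ref{l:flow}, the growth rate of the volume during a tilt equals $S$, and it is largest at the end of the tilt. Thus $\log|\omega_{t+1}|-\log|\omega_t|\le\beta S(z_t,P_{i,t})$. Summing and applying \eqref{e:grow},
\[ \frac1n\sum_{t<n}S(z_t,P_{i,t})\ge N(z_0)-\frac{5\log n}{\beta n}. \]
Since $N(z_t)\le N(z_0)+Cn^{-6}$, some $t<n$ has $\gamma_t\le C(\log n)/n$. The rates in the whole epoch sum to $1/n$, so \eqref{e:drift} extends this bound to all its later steps.

For the final claim, the first $n$ steps contribute at most $Cn^{-6}$, and the others at most $C(\log n)/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global} and Corollary~\ref{c:one}]
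Apply Lemma~\ref{l:noise} conditionally on the past. By the Borel--Cantelli lemma, almost surely all but finitely many epochs are good. Lemma~\ref{l:track} then gives $\sum(\al_k\gamma_k+\al_k^2)<\infty$. Since $\ell^i$ is bounded below, \eqref{e:desc} shows that $\ell^i(z_k)$ converges and $\sum\al_kN(z_k)<\infty$.

We also have $\sum\al_k=\infty$ and $|N(z_{k+1})-N(z_k)|\le C\al_k$. If $N(z_k)\ge2\delta$, then $N$ stays at least $\delta$ for a run of steps whose rates sum to at least $\delta/C$. The tail of $\sum\al_lN(z_l)$ from $k$ is then at least $\delta^2/C$, which can hold for only finitely many $k$. Thus $N(z_k)\to0$, proving (i).

The perturbation in a good epoch $n$ changes $P_i$, and hence the gap, by at most $C/n$. If epochs $n-1\ge n_0$ and $n$ are both good, then Lemma~\ref{l:track} and \eqref{e:drift} bound the gap by $C(\log n)/n$ throughout epoch $n$. Therefore $\gamma_k\to0$. By \eqref{e:B} and \eqref{e:gap},
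\[ \sqrt{uw}\,|P_{i,k}\hat g_l|\le\sqrt{\gamma_k}+\sqrt{N(z_k)}\to0\qquad(l=1,2), \]
which proves (ii).

Let $\mathcal E_m$ be the event that every epoch is good for both players. It has probability at least $1-C/m$. We may assume $m\ge n_0$, by enlarging $C$. On $\mathcal E_m$,
\begin{equation}\label{e:total}
\sum_k(\al_k\gamma_k+\al_k^2)\le C(\log m)/m ,
\end{equation}
and summing \eqref{e:desc} gives (iii).

The arguments for player $i$ used only the form of the opponent's shift up to $O(\al_k^2)$, and never the evolution of its slope. They therefore also prove Corollary~\ref{c:one}.

Finally assume (C). Multiply both losses by a smooth compactly supported function equal to $1$ on the unit neighbourhood of $\Omega$. The modified game satisfies (B). Again enlarging $C$, we may take $m$ so large that every shift has length below $1$ and the error in (iii) is below $1$. Consider the modified run on $\mathcal E_m$. If $z_k\in\Omega$, then $z_{k+1}$ lies where the modified and original losses agree, and (iii) places it in $\Omega$. By induction the run stays in $\Omega$ and coincides with the original run.
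\end{proof}

\section{Bargaining Proofs}\label{a:path}

\begin{proof}[Proof of Theorem~\ref{t:path}]
We work on $\mathcal E_m$ with $m$ large.

(i) Let $f$ be the vector field in \eqref{e:path}. Choose a compact neighbourhood of $\zeta([0,\tau])$ on which $uw>0$. There $f$ is Lipschitz, and \eqref{e:gap} gives
\[ z_{k+1}=z_k+\al_kf(z_k)+O\Big(\al_k\sqrt{\gamma^1_k}+\al_k\sqrt{\gamma_k^2}+\al_k^2\Big), \]
where $\gamma^i_k$ is the gap of player $i$. By Cauchy--Schwarz and \eqref{e:total}, the errors up to time $\tau$ sum to $O(\sqrt{(\log m)/m})$. The points $\zeta(\tau_k)$ satisfy the same recursion with errors $O(\al_k^2)$. The discrete Gr\"onwall inequality bounds $|z_k-\zeta(\tau_k)|$ by $O(\sqrt{(\log m)/m})$, up to and including the first exit from the neighbourhood. For large $m$ there is thus no exit by time $\tau$.

(ii) A Pareto stationary point $\bar z$ is the unique minimiser of some convex combination of the losses. Hence
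\begin{equation}\label{e:uniq}
\ell^1(z)\le\ell^1(\bar z)\ \text{ and }\ \ell^2(z)\le\ell^2(\bar z)\quad\Longrightarrow\quad z=\bar z ,
\end{equation}
and $\bar z$ is Pareto optimal. The sequence $z_k$ lies in $\Omega$. Its accumulation points are Pareto stationary and all have the same losses. By \eqref{e:uniq} it converges to a single point $z_\infty$.

Along $\zeta$ we have $\frac d{d\tau}\ell^1=-u(u+w)|b|^2/4\le-N$, and likewise for $\ell^2$. So $\zeta$ stays in $\Omega$. It has a Pareto stationary accumulation point $z^*$ as $\tau\to\tau^*$. If $\tau^*=\infty$, this follows from $\int N<\infty$. Otherwise maximality forces $uw=0$ at an accumulation point. Monotonicity of the losses and \eqref{e:uniq} now give $\zeta\to z^*$.

Given $\delta>0$, choose $\tau<\tau^*$ with $\ell^i(\zeta(\tau))\le\ell^i(z^*)+\delta$ for both $i$. By (i) and Theorem~\ref{t:global}(iii), we have $\ell^i(z_\infty)\le\ell^i(z^*)+2\delta$ for large $m$. The subsets of $\Omega$ defined by these two inequalities are compact. By \eqref{e:uniq} they decrease to $\{z^*\}$ as $\delta\downarrow0$. Hence $z_\infty\to z^*$.

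(iii) By Theorem~\ref{t:global}(ii), both gradients at $z_\infty$ are orthogonal to both limiting slopes. Convexity gives the claim.
\end{proof}

\section{Constant-Rate Proofs}\label{a:const}

Complementarity does the work of noise here: two complementary slopes cannot both miss a dominant direction.

\begin{Lemma}\label{l:dich}
Let $\Phi_k$ be invertible matrices converging to a symmetric positive definite matrix $\Phi$. Suppose its top eigenvalue $\lambda$ is simple, with unit eigenvector $e$. Let $V_{i,k+1}=\Phi_kV_{i,k}$ be subspaces with $V_{1,0}+V_{2,0}=\R^d$. Then $\operatorname{dist}(e,V_{i,k})\to0$ for some $i$.
\end{Lemma}

\begin{proof}
Let $\lambda'<\lambda$ be the second eigenvalue, and put $\ep_k=\|\Phi_k-\Phi\|$. Let $t(v)$ be the tangent of the angle between $v$ and the line $\R e$. If $t(v)\le1$ and $k$ is large, then
\[ t(\Phi_kv)\le\frac{\lambda't(v)+2\ep_k}{\lambda-2\ep_k}. \]
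So from some time $k_0$ the cone $\{t\le1\}$ is invariant. An orbit $v_{k+1}=\Phi_kv_k$ entering it has $t(v_k)\to0$, and thus $|v_{k+1}|/|v_k|\to\lambda$. A nonzero orbit that stays outside it has
\[ \limsup|v_{k+1}|/|v_k|\le\sqrt{(\lambda^2+\lambda'^2)/2}<\lambda . \]
The orbit equal to $e$ at time $k_0$ is the sum of an orbit in $V_{1,k}$ and an orbit in $V_{2,k}$. Comparing growth rates, one of these two must enter the cone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Evaluate $B,b,c,u,w$ at $\bar z$, and suppose $N(\bar z)>0$. Then $u,w>0$ and $b\neq0$.

Let $D(P)$ be the increase of $\tr(PB)$ under a tilt by $e^{\beta B}$. By Lemma~\ref{l:flow}, $D$ is continuous, non-negative, and zero only if $P$ commutes with $B$. The bounded sequence $\tr((P_{1,k}+P_{2,k})B)$ has increments $D(P_{1,k})+D(P_{2,k})+o(1)$. Hence some subsequence of the projections converges to a pair $P_1,P_2$ commuting with $B$. Since $z_{k+1}-z_k\to0$, this pair satisfies
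\begin{equation}\label{e:rest}
P_2g_1+P_1g_2=\al(P_2\nabla S_1+P_1\nabla S_2).
\end{equation}

The nonzero eigenvalues of $B$ are simple. Therefore $P_ib=\ep_ib$ and $P_ic=\delta_ic$ with $\ep_i,\delta_i\in\{0,1\}$, where we set $\delta_i=0$ if $c=0$. Lemma~\ref{l:dich} applied to the slopes gives $\ep_1+\ep_2\ge1$. Their orthogonal complements are also complementary, and evolve under $e^{-\beta B(z_k)}$. If $c\ne0$, the lemma applied to them gives $\delta_1\delta_2=0$.

Put $\eta=\al M(u+w)$ and
\[ s_i=|P_i\hat g_1|=|P_i\hat g_2|=\tfrac12\big(\ep_i|b|^2+\delta_i|c|^2\big)^{1/2}\le1 . \]
Then $\al|\nabla S_i|\le\eta s_i$. Taking the inner product of \eqref{e:rest} with $b$ yields
\begin{equation}\label{e:b}
(\ep_2u+\ep_1w)\,|b|/2\le\eta(\ep_2s_1+\ep_1s_2).
\end{equation}
If $\delta_1=\delta_2=0$, this reads $\ep_2u+\ep_1w\le2\eta\ep_1\ep_2$. That is impossible, because $\ep_1+\ep_2\ge1$ and $2\eta<u+w$.

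By symmetry we may thus assume $\delta_1=1$ and $\delta_2=0$. The inner product of \eqref{e:rest} with $c$ gives $w|c|\le\eta\ep_2|b|$, so $\ep_2=1$. Two cases remain.
\begin{enumerate}
\item[(a)] If $\ep_1=0$, then \eqref{e:b} gives $u|b|\le\eta|c|$. Hence $uw\le\eta^2$, and
\[ \min(u,w)\le\frac{2uw}{u+w}\le2\al^2M^2(u+w). \]
\item[(b)] If $\ep_1=1$, then \eqref{e:b} gives $|b|\le4\al M\le1$. Hence $|c|\ge1$, and $w\le\eta|b|\le4\al^2M^2(u+w)$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sos}]
We work near the unconditional state at $\bar z$, where the slopes are nearly orthogonal. There $h=P_2g_1+P_1g_2$ is a $C^1$ function of the state, and $|h|$ is comparable to $|\xi|$. At the unconditional state, $h=0$ and $\partial_zh=H$.

The naive step of player 2 translates $A_2$ by $v=-\al P_1g_2$. A translation by any vector $v$ moves the outcome by $\Pi v$, where $\Pi$ projects onto $T_1$ along $T_2$. With $v$ held constant, the LookAhead objective of player 1 is therefore
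\[ \ell^1+\ip{g_1}{\Pi v}=\ell^1+\ip{g_1}{v}+\ip{P_2g_1}{\Pi v-v}, \]
since $\Pi v-v\in T_2$. Its gradient in $T_1$ is $O(\al|h|^2)$, and its gradient in $z$ is $g_1+O(\al|h|)$. The same holds for player 2.

SOS gives the LOLA gradient weight $p=O(|h|^2)$. One step thus moves the slopes by $O(\beta|h|^2)$ and the outcome by $-\al h+O(\al^2|h|)$, with constants independent of $\al$ and $\beta$. The new value $h'$ satisfies
\[ |h'|\le\big(\|I-\al H\|+\al\,o(1)+C\al^2+C\beta|h|\big)|h| , \]
where $o(1)$ tends to zero with the size of the neighbourhood. Since $H+H^\top\succ0$, there is $\kappa>0$ such that the factor is at most $1-\kappa\al$ for small $\al$, in a small enough neighbourhood.

While the state stays in this neighbourhood, $h$ decays geometrically and the total displacement is $O(|h_0|)$. From sufficiently close initial states, it therefore never leaves and converges to an outcome within $\delta$ of $\bar z$.
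\end{proof}

\section{Tit-for-Tat under Euclidean Gradients}\label{a:tft}

\begin{proof}[Proof of Theorem~\ref{t:tft}]
Let $G=(I-K_2K_1)^{-1}$. Differentiating \eqref{e:react} gives
\[ \nabla_{q_2}L^i=\lambda^i:=G^\top(\nabla_y\ell^i+K_1^\top\nabla_x\ell^i),\qquad\nabla_{K_2}L^i=\lambda^ix^\top . \]
Hence $F^1=\ell^1(z)-\al(1+|x|^2)\ip{\lambda^1}{\lambda^2}$.

At a fixed point of projected LOLA, $\nabla_{q_1}F^1=0$ and $F^1$ has non-negative derivative in every feasible direction of player 1. Take any $\|K\|\le\rho$ and the direction $\delta K_1=K-K_1$, $\delta q_1=-\delta K_1y$. This leaves $z$ unchanged. So for every $\al>0$, the corresponding derivative satisfies
\begin{equation}\label{e:vi}
\delta\ip{\lambda^1}{\lambda^2}\le0 .
\end{equation}

Now let $\al\downarrow0$. By continuity, \eqref{e:vi} holds at $\bar\theta$, together with $\nabla_{q_i}L^i=0$ for both players. The latter conditions read
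\begin{equation}\label{e:foc}
\nabla_x\ell^1=-K_2^\top e_1,\qquad\nabla_y\ell^2=-K_1^\top e_2 .
\end{equation}
In particular $g_i\neq0$ implies $e_i\ne0$. They also give $\lambda^1=e_1$ and $\lambda^2=0$, while $\delta\lambda^2=G^\top(K-K_1)^\top e_2$.

Put $v_1=Ge_1$. Then \eqref{e:vi} says that $K_1$ maximises $e_2^\top Kv_1$ over $\|K\|\le\rho$. The maximum is $\rho|e_2||v_1|$. The same reasoning applies to player 2 with $v_2=(I-K_1K_2)^{-1}e_2$. Equality in Cauchy--Schwarz gives
\[ K_1\hat v_1=\rho\hat e_2,\quad K_1^\top\hat e_2=\rho\hat v_1,\qquad K_2\hat v_2=\rho\hat e_1,\quad K_2^\top\hat e_1=\rho\hat v_2 . \]

It remains to show that $\hat v_i=\hat e_i$. Let $\phi_i\in[0,\pi]$ be the angle between them. The definition of $v_1$ gives
\begin{equation}\label{e:angle}
\hat v_1-\rho K_2\hat e_2=e_1/|v_1| .
\end{equation}
Project this identity orthogonally to $e_1$. The component of $\hat e_2$ along $\hat v_2$ contributes nothing, because $K_2\hat v_2$ is parallel to $e_1$. Thus $\sin\phi_1\le\rho^2\sin\phi_2$. Symmetrically $\sin\phi_2\le\rho^2\sin\phi_1$, so both sines vanish.

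The inner product of \eqref{e:angle} with $\hat e_1$ gives $\cos\phi_1>\rho^2\cos\phi_2>-1$. Hence $\phi_1=0$, and likewise $\phi_2=0$. This proves the first two identities. Finally, \eqref{e:foc} becomes
\[ g_1=|e_1|\,(-\rho\hat e_2,\ \hat e_1),\qquad g_2=|e_2|\,(\hat e_2,\ -\rho\hat e_1), \]
so that $\hat g_1+\hat g_2=(1-\rho)(1+\rho^2)^{-1/2}(\hat e_2,\hat e_1)$. Taking norms gives the third.
\end{proof}

\end{document}
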